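# A LAGRANGIAN ALGORITHM FOR CONVEX CONSTRAINTS WITH AN ADDITIVE BOUND ON MAJOR ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A major iteration minimizes a Lagrangian subject to linear constraints. We consider feasible differentiable convex programs with $m$ nonlinear constraints, over a polytope in $E^n$, with all functions scaled to $[-1,1]$. An algorithm is given which finds an $\varepsilon$-feasible, $\varepsilon$-optimal point in
$$O\big((s+1)\log(m+1)+\log(1/\varepsilon)\big)$$
major iterations. Here $s\le\min(m,n)$ is at most the largest number of constraints active or violated at such a point, and it need not be known. The constant is absolute. No constraint qualification, curvature bound or good starting point is required. The bound counts major iterations only: the linear part of a subproblem may be exponentially large in $m$.

For $m\ge8$, $1\le s\le m/2$ and $5s+2\log m\le\log(1/\varepsilon)\le sm\log m$, every deterministic method needs $\Omega(s\log m+\log(1/\varepsilon)/\log m)$ major iterations when the dimension is unrestricted. In this range the algorithm is optimal to within a factor $O(\log m)$, and to within a constant factor when $\log(1/\varepsilon)=O(s\log m)$.

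## 1. INTRODUCTION

The methods of [Rosen, Kreuser, 72] and [Robinson, 72] replace a nonlinearly constrained problem by a sequence of linearly constrained ones, each with a Lagrangian as its objective. They are the basis of MINOS [Murtagh, Saunders, 82]. Their convergence theorems are local and depend on curvature and on independence of the constraint gradients. Rosen and Kreuser also wanted a computable stopping test, and in their Remark 2.3.2 they suggested that increasing lower bounds might give global convergence on convex problems.

Globally convergent variants were later given in [Best et al., 81] and [Friedlander, Saunders, 05], without bounds on the number of major iterations. One such bound, free of conditioning, comes from applying a cutting plane method to the dual [Vaidya, 96]. It is $O(m\log(m/\varepsilon))$, so each further digit of accuracy costs on the order of $m$ iterations.

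We show that the two costs can be added instead of multiplied. The constraints are paid for once, and each digit costs an absolute constant number of major iterations. The one-time cost is the number of bits needed to write down the *binary exponents* of an optimal multiplier vector. The algorithm produces increasing lower bounds and stops on a computable test. Section 4 shows that the one-time cost $s\log m$ is unavoidable in the range stated in the abstract.

Two observations are used. First, a Lagrangian subproblem with linearized constraints models the dual function to within a constant factor wherever the multipliers change by at most a constant factor. This requires only convexity. Second, if each guess at the exponents is regarded as one constraint, then a single correct guess determines the optimal value. One can search for that guess and improve the lower bound at the same time.

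Several ingredients come from earlier work.

* Nonnegative combinations of constraints are the surrogate constraints of [Greenberg, Pierskalla, 70].
* Linearizations are averaged as in [Kiwiel, 83] and [Zhang, Lan, 22].
* Repeated minimization of a constant-factor model over a box appears in [Cohen et al., 17].
* The reweighting argument is in the manner of [Littlestone, Warmuth, 94] and [Clarkson, 95].
* Section 4 uses the resisting oracle of [Nemirovski, Yudin, 83], with locally flat chains as in [Woodworth, Srebro, 16].

The proofs use only Helly's theorem, the minimax theorem and linear programming duality.

## 2. THE ALGORITHM AND ASSUMPTIONS

### 2.1 The Problem

We consider
$$\min\ \phi_0(x)\quad\text{subject to}\quad \phi_j(x)\le0,\ \ j=1,\dots,m,\qquad x\in X\subset E^n,$$
with optimal value $\phi^*$. An *$\varepsilon$-solution* is a point $x\in X$ with $\phi_0(x)\le\phi^*+\varepsilon$ and $\phi_j(x)\le\varepsilon$ for all $j\ge1$.

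In a *major iteration* a method chooses weights $w_0,\dots,w_m\ge0$ and a polyhedral convex function $q$. The function $q$ may take the value $+\infty$, but is finite somewhere on $X$. The method receives some minimizer of
$$\sum_{j=0}^m w_j\phi_j(x)+q(x)\quad\text{over }X,$$
together with the values and gradients of all the $\phi_j$ at that point. It has no other access to the $\phi_j$. With one extra variable to represent $q$, this subproblem is linearly constrained.

Let
$$I(x)=\{j\ge1\mid\phi_j(x)\ge0\},\qquad s=\min\Big\{n,\ \max_{x\text{ an }\varepsilon\text{-solution}}|I(x)|\Big\}.$$
If the optimal point is unique and $\varepsilon$ is small enough, then by compactness $s$ is at most the number of constraints active there.

### 2.2 Definitions

Logarithms are natural unless a base is shown, and vector inequalities are componentwise. Put $p=m+1$, $\Lambda=3/\varepsilon$ and $\eta=\varepsilon/(1+\Lambda)$. Define $g=(g_0,\dots,g_m)$ by
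$$g_0=\frac{\phi_0}{1+\Lambda},\qquad g_j=\frac{\phi_0+\Lambda\phi_j}{1+\Lambda}\quad(j\ge1),$$
and let $v=\min_X\max_j g_j$. Under the assumptions of 2.4 we have $|g_j|\le1$ on $X$ and $(1+\Lambda)v\le\phi^*$. Moreover,
$$\max_j g_j(x)\le v+\eta\quad\Longrightarrow\quad x\text{ is an }\varepsilon\text{-solution}.\tag{2.2.1}$$
Indeed, the hypothesis gives $\phi_0(x)\le\phi^*+\varepsilon$ and $\Lambda\phi_j(x)\le\phi^*+\varepsilon-\phi_0(x)\le3$.

Let $\Delta$ be the unit simplex in $E^p$. For $\lambda\in\Delta$, the function $\lambda\cdot g$ is a positive multiple of a Lagrangian. The dual function
$$d(\lambda)=\min_{x\in X}\lambda\cdot g(x)$$
is concave. Let $D$ be the least integer with $\tau:=2^{-D}\le\eta/(4p)$, so that $D=O(\log(p/\varepsilon))$. Put
$$\Delta_\tau=\{\lambda\in\Delta\mid\lambda_j\ge\tau\text{ for all }j\},\qquad v_\tau=\max_{\Delta_\tau}d\le v .$$

For $\sigma\in\{1,\dots,D\}^p$ define the *cell*
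$$C_\sigma=\{\lambda\in\Delta\mid 2^{-\sigma_j}\le\lambda_j\le2^{1-\sigma_j}\text{ for all }j\}.$$
The union of the cells is $\Delta_\tau$. The algorithm takes a probability distribution $\pi$ on the nonempty cells, and ignores cells with $\pi_\sigma=0$. The *standard* choice is
$$\pi_\sigma\ \propto\ (pD)^{-k(\sigma)},\qquad k(\sigma)=|\{j\mid\sigma_j<D\}|.\tag{2.2.2}$$

A *mixture* is a family $y=(y_\sigma)$ with $y_\sigma\in Q_\sigma C_\sigma$, where $Q_\sigma\ge0$ and $\sum Q_\sigma=1$. The *mass* $Q_\sigma$ is the sum of the entries of $y_\sigma$, so it is linear in $y$. The multiplier vector of the mixture is $\lambda(y)=\sum y_\sigma\in\Delta_\tau$.

### 2.3 The Algorithm

**The basic step $B(Y,R)$.** The data are a polytope $Y$, a linear map $y\mapsto\lambda(y)$ from $Y$ to $\Delta_\tau$, and a linear function $R$ on $Y$. A *state* $(y,h)$ consists of a point $y\in Y$ and a vector $h$ of affine functions with $h\le g$ on $X$. With $\lambda=\lambda(y)$, its lower bound is
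$$V=\min_{x\in X}\lambda\cdot h(x)\le d(\lambda).$$

The step solves
$$W=\min_{x\in X}\Big\{\lambda\cdot\big(g(x)-h(x)\big)+\max_{y'\in Y}\big[\lambda(y')\cdot h(x)+R(y')\big]\Big\},\tag{2.3.1}$$
which is one major iteration. Let $x^+$ be the minimizer returned, and let $\ell$ be the linearization of $g$ at $x^+$. By linear programming, find $\hat y\in Y$ such that, with $\nu=\lambda(\hat y)$,
$$\lambda\cdot\big(\ell(x)-h(x)\big)+\nu\cdot h(x)+R(\hat y)\ge W\quad\text{for all }x\in X.\tag{2.3.2}$$
The new state is
$$y^+=\frac{y+\hat y}2,\qquad h_j^+=\frac{\lambda_j\ell_j+\nu_jh_j}{\lambda_j+\nu_j}.$$

The main iteration keeps a state $(y,h)$, in which $y$ is a mixture. It also keeps a distribution $P$ of *priorities* on the cells.

**Step 0:** Take any mixture with masses $\pi$. Set $h_j\equiv-1$ for all $j$, and $P=\pi$.

**Step 1:** Let $Q$ and $V$ be the current masses and lower bound. Apply $B(\Delta_\tau,0)$, with the identity map, to the state $(\lambda(y),h)$. If the point returned satisfies $\max_jg_j(x^+)\le V+\eta$, output it and STOP. Otherwise discard the result.

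**Step 2:** Let $Y$ be the polytope of mixtures whose masses satisfy $Q/2\le Q'\le2Q$. Apply $B(Y,0)$ once. Call the new lower bound $V_1$, and set $\gamma=(V_1-V)/4$.

**Step 3:** Keep the same $Y$, and put
$$R(y')=\gamma\sum_\sigma P_\sigma Q'_\sigma/Q_\sigma .$$
Continuing from the state reached in Step 2, apply $B(Y,R)$ 180 times. Let $x$ be the last point returned. Let $y^+$, $Q^+$ and $V^+$ be the final mixture, masses and lower bound.

**Step 4:** Compute $u_\sigma=\max_{\lambda\in C_\sigma}\lambda\cdot g(x)$ and
$$E=\{\sigma\mid u_\sigma\ge V+133\gamma,\ \ Q^+_\sigma<\tfrac32Q_\sigma\}.$$
Triple $P_\sigma$ for each $\sigma\in E$, and renormalize $P$. Go to Step 1 with the final state of Step 3.

A pass through Steps 1–4 is called a *round*. It uses 182 major iterations. No attempt has been made to reduce the constants.

**Remark 2.3.3.** A cell that contains an optimal multiplier has $u_\sigma\ge v_\tau$ at every $x$. Exact maximization of the dual over $Y$ would therefore double its mass whenever little progress is possible. But that mass may be exponentially small, and a fixed number of basic steps can overlook it. The priorities correct for this.

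### 2.4 Assumptions

2.4.1 $X$ is a given nonempty polytope, $m\ge1$, and $0<\varepsilon\le1/2$.

2.4.2 Each $\phi_j$ is convex and differentiable on a neighborhood of $X$, and $|\phi_j|\le1$ on $X$.

2.4.3 The problem has a feasible point.

## 3. CONVERGENCE THEOREM

**Theorem 3.** Assume 2.4. Let $\lambda^*$ maximize $d$ on $\Delta_\tau$, and let $\sigma^*$ be a cell containing $\lambda^*$ with $\pi_{\sigma^*}>0$. There is an absolute constant $C$ for which the following hold.

3.0.1 The numbers $(1+\Lambda)V$ are lower bounds on $\phi^*$, and they increase from round to round.

3.0.2 The algorithm stops at an $\varepsilon$-solution after at most
$$C\big(\log(1/\pi_{\sigma^*})+\log(p/\varepsilon)\big)$$
major iterations.

3.0.3 With the standard choice (2.2.2), the number of major iterations is at most
$$C\big((s+1)\log(m+1)+\log(1/\varepsilon)\big).$$

Proof: We prove five lemmas and then count the rounds.

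**Lemma 3.1:** The basic step is well defined. Let $F=V+R(y)$, and let $F^+$ be the same quantity for the new state. Then $F^+\ge F$. If $K\ge1$, $y'\in Y$ and $\lambda(y')\le K\lambda(y)$, then
$$\lambda(y')\cdot g(x^+)+R(y')\le F+2K(F^+-F).\tag{3.1.1}$$

Proof: By first order optimality, $x^+$ still solves (2.3.1) when $g$ is replaced by $\ell$, and the value is still $W$. The minimax theorem for this linear problem gives a $\hat y$ satisfying (2.3.2). Each $h_j^+$ is a convex combination of two affine minorants of $g_j$, so $(y^+,h^+)$ is a state.

On $X$ we have
$$\lambda(y^+)\cdot h^+=\tfrac12\big[\lambda\cdot(\ell-h)+\nu\cdot h\big]+\tfrac12\lambda\cdot h\ \ge\ \tfrac12\big(W-R(\hat y)+V\big).$$
Adding $R(y^+)$ gives
$$F^+\ge(W+F)/2.\tag{3.1.2}$$

Now write $\lambda'=\lambda(y')$, and evaluate all functions at $x^+$. The point $y+(y'-y)/K$ lies in $Y$. Using it in the inner maximum of (2.3.1) and multiplying by $K$, we get
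$$KW\ge K\lambda\cdot(g-h)+\lambda'\cdot h+R(y')+(K-1)\big(\lambda\cdot h+R(y)\big).$$
Since $g-h\ge0$ and $K\lambda\ge\lambda'$, the first term is at least $\lambda'\cdot(g-h)$. The last term is at least $(K-1)F$. Hence
$$\lambda'\cdot g+R(y')\le F+K(W-F).$$
The case $y'=y$, $K=1$ gives $W\ge F$. Both assertions now follow from (3.1.2). ∎

**Lemma 3.2:** If the algorithm stops, its output is an $\varepsilon$-solution. It stops in Step 1 whenever $v_\tau-V\le\tau^2$.

Proof: The first assertion follows from $V\le v$ and (2.2.1).

For the second, every $\lambda'\in\Delta_\tau$ satisfies $\lambda'\le\lambda/\tau$, and the lower bound produced in Step 1 is at most $v_\tau$. So (3.1.1) gives
$$\max_{\lambda'\in\Delta_\tau}\lambda'\cdot g(x^+)\le V+2(v_\tau-V)/\tau\le V+2\tau .$$
The left side equals $\tau\sum_jg_j(x^+)+(1-p\tau)\max_jg_j(x^+)$, which is at least $\max_jg_j(x^+)-2p\tau$. Thus $\max_jg_j(x^+)\le V+4p\tau\le V+\eta$. ∎

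**Lemma 3.3:** In a round that does not stop, $\gamma>0$ and $V^+\ge V+\frac52\gamma$. Furthermore,
$$A:=\max_{y'\in Y}\big[\lambda(y')\cdot g(x)+R(y')\big]\ \le\ V^++R(y^+)+\frac{\gamma}{100}\ \le\ V+67\gamma.\tag{3.3.1}$$

Proof: Two points of one cell differ by a factor at most 2 in each coordinate. Two mixtures in $Y$ differ by a factor at most 4 in each mass. Hence $\lambda(y')\le8\lambda(y'')$ for all $y',y''\in Y$, and Lemma 3.1 applies with $K=8$ throughout Steps 2 and 3. In Step 2 it gives
$$\max_{y'\in Y}d(\lambda(y'))\le V+16(V_1-V)=V+64\gamma.\tag{3.3.2}$$

Let $y^*$ be the mixture that places all its mass on $\lambda^*\in C_{\sigma^*}$. All current masses are positive, so $(1-t)y+ty^*\in Y$ for small $t>0$. By concavity, its dual value is at least $(1-t)V+tv_\tau$. This exceeds $V$, because $v_\tau>V$ by Lemma 3.2. So (3.3.2) gives $\gamma>0$.

On $Y$ we have $\gamma/2\le R\le2\gamma$. Let $F_0\le\dots\le F_{180}$ be the values of $F$ in Step 3, and let $F^*=\max_Y[d(\lambda(y'))+R(y')]$. Then
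$$V+\tfrac92\gamma\le F_0\le F_{180}\le F^*\le V+66\gamma .$$
In particular $V^+\ge F_{180}-2\gamma\ge V+\frac52\gamma$.

By (3.1.1), $F^*\le F_k+16(F_{k+1}-F_k)$. So each step multiplies $F^*-F_k$ by at most $15/16$. Applying (3.1.1) to the last step,
$$A\le F_{180}+15(F_{180}-F_{179})\le F_{180}+15\cdot62\,\gamma\,(15/16)^{179}\le F_{180}+\gamma/100 .$$
Since $F_{180}=V^++R(y^+)\le V+66\gamma$, this proves (3.3.1). ∎

**Lemma 3.4:** In Step 4, before the update, $\sum_{\sigma\in E}P_\sigma\le1/50$.

Proof: Put $c_\sigma=u_\sigma+\gamma P_\sigma/Q_\sigma$. Then
$$A=\max\Big\{\sum Q'_\sigma c_\sigma\ \Big|\ Q/2\le Q'\le2Q,\ \sum Q'_\sigma=1\Big\}.$$
By linear programming duality there is a number $b$ such that
$$A=b+\sum_\sigma M_\sigma,\qquad M_\sigma=\max_{Q_\sigma/2\le t\le2Q_\sigma}t\,(c_\sigma-b).$$

We first bound $b$. Since $V\le\lambda(y)\cdot g(x)\le\sum Q_\sigma u_\sigma$, we have $\sum Q_\sigma c_\sigma\ge V+\gamma$. Taking $t=Q_\sigma/2$ in each $M_\sigma$ gives $2A\ge b+\sum Q_\sigma c_\sigma$. With (3.3.1) this yields
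$$b\le V+133\gamma .$$

Similarly $V^+\le\sum Q^+_\sigma u_\sigma$, so that $V^++R(y^+)\le\sum Q_\sigma^+c_\sigma$. By (3.3.1),
$$\frac\gamma{100}\ \ge\ A-\sum Q^+_\sigma c_\sigma=\sum_\sigma\big[M_\sigma-Q^+_\sigma(c_\sigma-b)\big].$$
Every term on the right is nonnegative. For $\sigma\in E$ we have $u_\sigma\ge b$, and hence $c_\sigma-b\ge\gamma P_\sigma/Q_\sigma$. The term for such a $\sigma$ is therefore
$$(2Q_\sigma-Q_\sigma^+)(c_\sigma-b)\ge\gamma P_\sigma/2 .$$
Sum over $E$ and divide by $\gamma/2$. ∎

**Lemma 3.5:** Some maximizer of $d$ on $\Delta_\tau$ has at most $s+1$ components greater than $\tau$. For the standard $\pi$, it lies in a cell $\sigma^*$ with
$$\log(1/\pi_{\sigma^*})\le1+2(s+1)\log p+D .$$

Proof: Let $f_j=\tau\sum_ig_i+(1-p\tau)g_j$. The points of $\Delta_\tau$ are the vectors $\tau\mathbf 1+(1-p\tau)\mu$ with $\mu\in\Delta$, and the dual value of such a point is $\min_X\mu\cdot f$. By the minimax theorem, $v_\tau=\min_X\max_jf_j$. We bound the support of an optimal $\mu$ in two ways.

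For each $\delta>0$, the convex sets $\{x\in X\mid f_j(x)\le v_\tau-\delta\}$ have empty intersection. By Helly's theorem, so does some subfamily of at most $n+1$ of them. There are finitely many index sets, so one set $J$ with $|J|\le n+1$ works for all $\delta$. Then $\min_X\max_{j\in J}f_j=v_\tau$, and the minimax theorem gives an optimal $\mu$ supported on $J$.

Next let $\bar x$ minimize $\max_jf_j$. Since $|f_j-g_j|\le2p\tau\le\eta$, this point is an $\varepsilon$-solution by (2.2.1). Every optimal $\mu$ is supported on indices that maximize $g_j(\bar x)$. If $j\ge1$ is such an index, then $g_j(\bar x)\ge g_0(\bar x)$, so $j\in I(\bar x)$. This proves the first assertion.

The maximizer so obtained lies in a cell with $k(\sigma^*)\le s+1$. The normalizing sum in (2.2.2) is at most $(1+1/p)^p\le e$. Hence
$$\log(1/\pi_{\sigma^*})\le1+(s+1)\log(pD).$$
Finally, $\log t\le t$ gives $(s+1)\log D\le(s+1)\log(s+1)+D$, and $s+1\le p$. ∎

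We now count the rounds. Assertion 3.0.1 follows from $V\le v$ and Lemma 3.3. The completed rounds are of two kinds.

*First kind: $v_\tau-V<133\gamma$.* By Lemma 3.3, such a round multiplies $v_\tau-V$ by at most $1-1/54$. This difference starts at no more than 2 and never increases. By Lemma 3.2, it exceeds $\tau^2$ at the start of every completed round. So the number of rounds of the first kind satisfies
$$N_1\le1+54\log(2/\tau^2).$$

*Second kind: $v_\tau-V\ge133\gamma$.* Consider the product $\Psi=P_{\sigma^*}Q_{\sigma^*}$. It starts at $\pi_{\sigma^*}^2$ and never exceeds 1. By Lemma 3.4, renormalization divides $P$ by at most $1.04$. Masses fall by at most one half, so any round multiplies $\Psi$ by at least $1/2.08$.

In a round of the second kind,
$$u_{\sigma^*}\ge\lambda^*\cdot g(x)\ge v_\tau\ge V+133\gamma .$$
So either $Q^+_{\sigma^*}\ge\frac32Q_{\sigma^*}$, or $\sigma^*\in E$ and its priority is tripled. In both cases $\Psi$ is multiplied by at least $1.5/1.04>1.44$.

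If $N_2$ rounds of the second kind have been completed, then
$$\pi_{\sigma^*}^2\,(1.44)^{N_2}\,(2.08)^{-N_1}\le1 .$$
Hence $N_2\le3N_1+6\log(1/\pi_{\sigma^*})$. This proves 3.0.2, and 3.0.3 follows from Lemma 3.5. ∎

## 4. WORST-CASE EXAMPLES

The examples below apply to every method built from major iterations. They remain valid if $q$ may be any closed convex function that is finite somewhere on $X$.

**Theorem 4.** Let $m\ge8$, let $1\le s\le m/2$ be an integer, and let $L=\log(1/\varepsilon)\ge5s+2\log m$. Consider the problems, in all dimensions, that satisfy 2.4 and have $|I(x)|\le s$ at every $\varepsilon$-solution. Suppose a deterministic method finds an $\varepsilon$-solution of each of them in at most $N$ major iterations. Then
$$N\ge s\,\lfloor\log_4(m/2)\rfloor.\tag{4.0.1}$$
If also $L\le sm\log m$, then
$$N\ge\frac{L}{16\log(3m)}.\tag{4.0.2}$$

Proof: Both bounds come from one construction. Its parameters are $\theta\in(0,1]$, an integer $r\ge1$, and integers $m_0,\dots,m_r$ with
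$$m_r=1,\qquad m_{i-1}\ge(1+3\theta)m_i,\qquad m_0\le m/2 .$$
Put $T=sr$ and $\zeta=(\theta^{r+1}/12)^s$. We show that
$$\varepsilon\le\zeta^2/(32r^2)\quad\Longrightarrow\quad N\ge T.\tag{4.0.3}$$
In this section, vectors of weights are indexed by $1,\dots,m$.

**Lemma 4.1:** Let nonnegative vectors $w^1,\dots,w^T$ be presented one at a time. One can choose nonnegative vectors $a^k,b^k$ on seeing $w^k$, with $w^k\cdot b^k\le w^k\cdot a^k$, so that the following hold at the end. There are a set $J$ of $s$ indices and a probability vector $\lambda$ supported on $J$ such that:

(i) $\sum_ka^k_j=1$ for $j\in J$, and $\sum_ka_j^k\le1-\zeta$ for $j\notin J$;

(ii) $\sum_kb^k_j\le3r$ for all $j$;

(iii) $\lambda\cdot(a^1+\dots+a^{k-1}+b^k)\ge1+6\zeta$ for $k=1,\dots,T$.

Proof: Call the sum of the $a_j^k$ chosen so far the *load* of $j$. There are $s$ phases of $r$ stages each. Put $e_l=(\theta^r/3)^{l-1}$. At the start of phase $l$, indices $j_1,\dots,j_{l-1}$ have been selected and have load 1. The remaining indices form a set $S_0$ with $|S_0|\ge m_0$, and each has load $1-e_l$.

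At stage $i$ of phase $l$, put $\beta=\theta^{i-1}e_l$. The members of $S_{i-1}$ have load $1-\beta$ at this point. Let $S_i$ consist of $m_i$ members of $S_{i-1}$ with the smallest weights in the current vector $w$. Set
$$a_j=\begin{cases}\beta-e_{l+1},&j\in S_{i-1}\setminus S_i,\\ (1-\theta)\beta,&j\in S_i,\ i<r,\\ \beta,&j\in S_i,\ i=r,\end{cases}\qquad\qquad b_j=(1+\theta)\beta\quad(j\in S_i).$$
All other entries are zero. The single member of $S_r$ is selected as $j_l$. The loads then have the stated form for the next stage or phase.

Write $w(S)$ for the total weight of a set $S$. The choice of $S_i$ gives $w(S_{i-1}\setminus S_i)\ge3\theta\,w(S_i)$. Also $e_{l+1}\le\beta/3$. Therefore
$$w\cdot a-w\cdot b\ge\tfrac23\beta\,w(S_{i-1}\setminus S_i)-2\theta\beta\,w(S_i)\ge0 .$$

Take $J=\{j_1,\dots,j_s\}$. Property (i) holds because $e_{s+1}\ge\zeta$. Property (ii) holds because $b_j\le2e_l$ in phase $l$ and $\sum_le_l\le3/2$.

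For (iii), take $\lambda_{j_l}$ proportional to $(\theta/4)^{l-1}$. Then
$$\lambda_{j_l}\ge\tfrac34(\theta/4)^{l-1},\qquad\sum_{l'>l}\lambda_{j_{l'}}\le\tfrac\theta3\lambda_{j_l}.$$
At stage $i$ of phase $l$, the vector in (iii) equals 1 at $j_1,\dots,j_{l-1}$ and equals $1+\theta\beta$ at $j_l$. It is at least $1-\beta$ elsewhere. Its product with $\lambda$ thus exceeds 1 by at least
$$\tfrac23\theta\beta\lambda_{j_l}\ \ge\ \tfrac12\theta^r(\theta^{r+1}/12)^{l-1}\ \ge\ 6\zeta .$$
∎

We now define the problem. The variables are $t\in[0,1]$ and $x\in[-1,1]^{T(T+1)}$, where $x$ is divided into $T$ blocks of length $T+1$. Put $z_0=1$ and $z_k=u^k\cdot x$. The vector $u^k$ will be supported on block $k$, with $\|u^k\|_1=1$. Thus $(z_1,\dots,z_T)$ ranges over $[-1,1]^T$.

Let $\kappa=\varepsilon/4$. Choose a differentiable convex function $\omega$ with $\omega=0$ on $(-\infty,0]$, $0\le\omega'\le1$ and $\omega(z)\ge z-\kappa^2$. Define vector functions
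$$\Gamma^k=(1+\kappa)\,a^k\,\omega(z_k)+b^k\,\omega(z_{k-1}-z_k-2\kappa),\qquad\Gamma=\sum_{k=1}^T\Gamma^k .$$
With $H=8r$, the problem is
$$\phi_0=t,\qquad\phi_j=\Gamma_j(x)/H-t\quad(j=1,\dots,m).\tag{4.1.1}$$
By (i) and (ii), $0\le\Gamma_j\le H$. So 2.4 holds.

**Lemma 4.2:** For any deterministic method making at most $T-1$ major iterations, the data of (4.1.1) and valid answers to the subproblems can be chosen so that the output has $z_T=0$.

Proof: Add dummy iterations if necessary. Regard the output as iteration $T$, with zero weights and with $q$ the indicator function of the output point.

At iteration $k$, apply Lemma 4.1 to the submitted weights to obtain $a^k$ and $b^k$. Put $\alpha=w^k\cdot a^k$. Let $\Phi$ be the subproblem objective with $\Gamma$ replaced by
$$\Gamma^1+\dots+\Gamma^{k-1}+b^k\omega(z_{k-1}-2\kappa),$$
and let $(\bar x,\bar t)$ minimize it. Choose $u^k$ orthogonal to $\bar x$ and to the $x$-parts of all earlier answers. This is possible because block $k$ has dimension $T+1>k$.

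Let $\Phi'$ be the objective with $\Gamma$ replaced by $\Gamma^1+\dots+\Gamma^k$. Then $\Phi'=\Phi$ at $(\bar x,\bar t)$. For all real $c$ and $z$,
$$\omega(c-z)-\omega(c)\ge-\max(z,0)\ge-\omega(z)-\kappa^2 .$$
Since $w^k\cdot b^k\le\alpha$, it follows that everywhere
$$\Phi'\ge\Phi+\alpha\big(\kappa\,\omega(z_k)-\kappa^2\big)/H .$$
If $\alpha>0$, every minimizer of $\Phi'$ therefore has $\omega(z_k)\le\kappa$, and so $z_k\le2\kappa$. If $\alpha=0$, then $\Phi'=\Phi$, and we use $(\bar x,\bar t)$, where $z_k=0$. Return this minimizer, with values and gradients computed from $\Gamma^1+\dots+\Gamma^k$.

At this answer $z_k\le2\kappa$, and $z_l=0$ for all $l>k$. So every later term $\Gamma^l$ vanishes there. These terms are nonnegative and differentiable, so their gradients also vanish there, and adding them preserves the minimizer. Hence every answer is valid for the final problem. At iteration $T$ we have $\alpha=0$, so $z_T=0$. ∎

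**Lemma 4.3:** If $\varepsilon\le\zeta^2/(32r^2)$, then every $\varepsilon$-solution of (4.1.1) has $z_T>1/2$ and $I(x,t)\subset J$.

Proof: Write $z_+=\max(z,0)$, and let
$$G=\sum_k\big[a^k(z_k)_++b^k(z_{k-1}-z_k)_+\big].$$
Put $\xi=H\varepsilon$, so that $\xi\le\zeta^2/(4r)$. By (i) and (ii),
$$|\Gamma_j-G_j|\le10r\kappa\le\xi/2 .$$

Let $\delta=1-\min_kz_k$. For a level $c\in(0,1)$, let $k(c)$ be the first index $k\ge1$ with $z_k\le c$, if there is one. We have
$$(z_k)_+\ge\int_0^1\mathbf 1[z_k>c]\,dc,\qquad(z_{k-1}-z_k)_+\ge\int_0^1\mathbf 1[z_k\le c<z_{k-1}]\,dc .$$
So $G$ is at least the integral over $c$ of the vector $a^1+\dots+a^{k(c)-1}+b^{k(c)}$. This vector is read as $\sum_ka^k$ when $k(c)$ does not exist. The index $k(c)$ exists on a set of measure $\min(1,\delta)$. By (i) and (iii),
$$\lambda\cdot G\ge1+6\zeta\min(1,\delta).\tag{4.3.1}$$

At $z_1=\dots=z_T=1$ we have $\max_jG_j=1$, so $H\phi^*\le1+\xi/2$. Hence at an $\varepsilon$-solution,
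$$G_j\le Ht+\tfrac32\xi\le1+3\xi\quad\text{for all }j.$$
Together with (4.3.1), this gives
$$\delta\le\frac{\xi}{2\zeta}\le\frac{\zeta}{8r}<\frac12,\qquad Ht\ge1-\tfrac32\xi .$$
In particular $z_T>1/2$.

For $j\notin J$, properties (i) and (ii) give
$$\Gamma_j\le1-\zeta+3r\delta+\tfrac12\xi\le1-\tfrac58\zeta+\tfrac12\xi<1-\tfrac32\xi\le Ht .$$
The strict inequality uses $\xi\le\zeta/48$. Thus $\phi_j<0$. ∎

By Lemma 4.3, problem (4.1.1) belongs to the class in the theorem, and the output in Lemma 4.2 is not an $\varepsilon$-solution. This proves (4.0.3). It remains to choose the parameters.

For (4.0.1), take $\theta=1$, $r=\lfloor\log_4(m/2)\rfloor$ and $m_i=4^{r-i}$. Then $\zeta=12^{-s}$ and $32r^2\le m^2$. So $L\ge5s+2\log m$ implies the hypothesis of (4.0.3).

For (4.0.2), take $\theta=1/(3m)$, $r=\lfloor L/(8s\log3m)\rfloor$ and $m_i=r+1-i$. Since $L\le sm\log m$, we have $r\le m/8$, so these parameters are admissible if $r\ge1$. In that case
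$$\log(32r^2/\zeta^2)\le\big(2s(r+2)+2\big)\log3m\le8sr\log3m\le L,$$
and (4.0.3) applies. Thus $N\ge sr\ge L/(8\log3m)-s$, which is also true when $r=0$. Adding the inequality $N\ge s$ from (4.0.1) gives (4.0.2). ∎

## 5. EXTENSION AND COMPARISON

**Robinson's subproblem.** In (2.3.1) take $Y=\Delta$ and $R=0$, and let $h$ be the linearization of $g$ at one point. Write $\bar\phi_j$ for the linearization of $\phi_j$ at that point. After multiplication by $1+\Lambda$, the objective is
$$\phi_0+\sum_{j\ge1}\Lambda\lambda_j(\phi_j-\bar\phi_j)+\Lambda\max(0,\bar\phi_1,\dots,\bar\phi_m).$$
This is Robinson's subproblem with elastic constraints. The basic step changes the usual update by averaging both the multipliers and the linearizations.

That change already gives a monotone global convergence result of the kind Rosen and Kreuser suggested. By Lemma 3.1, repeating $B(\Delta_\tau,0)$ multiplies $v_\tau-V$ by at most $1-\tau/2$ at each step. The cells and priorities replace this ratio by an absolute constant, at a one-time cost. Nothing is claimed here about the undamped iteration.

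**Size of the subproblems.** With the standard $\pi$ there are up to $D^{m+1}$ cells. The polytope $Y$ is described by $O(m)$ variables and inequalities per cell. If an upper bound $\bar s\ge s$ is supplied, one may take $\pi$ uniform on the nonempty cells with $k(\sigma)\le\bar s+1$. There are at most $(pD)^{\bar s+1}$ of these. Lemma 3.5 and 3.0.2 then give 3.0.3 with $\bar s$ in place of $s$. For fixed $\bar s$, the subproblems have a number of variables and constraints polynomial in $m$, $\log(1/\varepsilon)$ and the description of $X$.

**Prior information.** Assertion 3.0.2 holds for any $\pi$, so information about the sizes of the multipliers can be used directly. For example, suppose $M$ cells are known, one of which contains a maximizer of $d$ on $\Delta_\tau$. Then $O(\log M+\log(m/\varepsilon))$ major iterations suffice.

**Other methods.** Dual cutting plane methods use $O(m\log(m/\varepsilon))$ Lagrangian minimizations, against $O(m\log(m+1)+\log(1/\varepsilon))$ major iterations here. Their subproblems, however, are much smaller.

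The algorithm of [Clarkson, 95] takes an expected number of rounds proportional to the combinatorial dimension times $\log m$. Applied to our problem, each of its rounds solves a nonlinearly constrained subproblem exactly.

The method of [Zhang, Lan, 22] uses linearized constraints and needs only gradients. Its bounds depend on the smoothness of the Lagrangian, and its linear rate requires strong convexity.

The paper [Haghtalab, Montasser, Qiao, 25] bounds the number of rounds needed to maximize a concave function on a simplex through growing trust regions. Its oracle and cost model differ from ours.

**What remains open.** Theorem 4 concerns deterministic methods and the stated range of $\varepsilon$. In the upper part of that range it leaves a factor of order $\log m$. We do not know whether 3.0.3 can be attained for general $s$ with subproblems of polynomial size. No computational results are reported.
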